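# Regret of Context-Aware Video Retrieval With Adaptive Cover Trees: A Charging Approach

Claude

*Autonomous unpublished manuscript*

***Abstract*—The adaptive cover tree (ACT) algorithm of Feng *et al.* selects a video for each user from the feedback of users with nearby contexts. Its main guarantee is an explicit regret bound of order $n^{1-\alpha}(\log n)^{\alpha}$, where $\alpha=1/(d_V+d_C+2)$ and $d_V,d_C$ are the video and context dimensions. We give a short proof from one concentration estimate and one charging argument. The setting is that of the original analysis: a fixed context sequence in a normed cube, a fixed representative for each video cluster, and mean rewards that are Lipschitz in the context and locally smooth in the video. We obtain the published inequality with the covering constant multiplied by $4^{(d_C+1)(d_V+1)}$. No such factor is needed if the means are also Lipschitz in the video and the covering constant counts sets of a given diameter. In general, a correction is unavoidable: for every $d_V\ge6$ and arbitrarily large $d_C$, the published inequality fails even with the factor $2^{d_Cd_V/12}$.**

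***Index Terms*—Video retrieval, online learning, contextual bandit, cover tree, regret analysis**

## I. Introduction

A personalized retrieval system learns how much a user likes a video only by showing it. When videos and users are too numerous to treat individually, feedback must be shared among similar videos and similar users. The ACT algorithm of Feng, Zhou, Xu, Ji and Wu [1] groups videos in a binary tree and evaluates each group on the past users who lie in a shrinking ball around the current context. Theorem 1 of [1] bounds its expected regret.

Two features complicate the analysis. The tree is infinite, so confidence intervals must cover an unbounded family of nodes. Moreover, the ball moves, so a node that is well explored for one user may be unexplored for the next.

We handle the first difficulty by naming each node after a round in which it was selected. For the second, we sort the rounds into bins by node and approximate context. Every round is allowed a small regret, and a single integral bounds the excess of a bin. Bins near the root are few. Every other bin passes its excess to the earlier rounds that explored its parent.

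The contributions are the following.

- We give a self-contained proof of the regret bound for the unmodified algorithm, for fixed contexts in a normed cube and under local smoothness. It needs no bound on the depth of the tree, no union bound over the tree, and no depth-by-depth summation of regret. The rate is the published one, and so is the explicit formula once the covering constant is enlarged by a factor depending only on the dimensions (Theorem 1(a)).
- If the mean reward is also Lipschitz in the video, the same proof gives the published constants, with the covering constant defined through diameters as in [1, Sec. V] (Theorem 1(b)).
- Under local smoothness alone, the published inequality is false for the least covering constant. The exponent of our enlargement has the right order, $d_Cd_V$ (Theorem 2). This example is not used in the proof of the upper bound.

Section II discusses earlier work, and Section III states the model. Section IV recalls ACT and proves the regret bound. Section V gives the counterexample, and Section VI concludes.

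## II. Related Work

Optimistic tree search with smoothness-dependent bounds appears in the work of Coquelin and Munos [2] and of Bubeck *et al.* [3]. The closest predecessor of ACT is the high-confidence tree (HCT) algorithm of Azar *et al.* [4], which has no contexts. Its analysis bounds the depth of the tree, builds a confidence event over all nodes up to that depth, sums the regret over depths with the Cauchy–Schwarz inequality, and balances at a cut-off depth. Recent tree-bandit work still relies on the guarantees of [3], [4]; see, e.g., [5].

The only earlier proof for ACT that we know is that of [1]. Its Lemmas 1 and 2 are the analogous depth bound and confidence event. The details are in a supplement that we have not consulted, so our comparison rests on the main text. That text reports an intermediate inequality, which bounds the gap of the selected video by $4\nu_1\rho^h$ plus a context term, where $h$ is the depth of the parent node. This is valid for Lipschitz means. Section V shows that it can fail under the local smoothness assumed in [1].

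Slivkins [6] obtains the same exponent for Lipschitz contextual bandits with a different algorithm. Neighborhood-based confidence bounds for finitely many arms are studied in [7], [8].

Several of our ingredients are borrowed. Lemma 1 is the standard path argument of [2]–[4]. Paying for deep nodes with the samples of their parents comes from [4]. Indexing arms by their order of appearance is used for the zooming algorithm [9], and binning contexts is standard [10]. Bounding how often one sample can be reused recalls Stone's lemma for nearest neighbors [11]. What we add is a charging scheme that combines these ideas for moving balls, together with the counterexample.

## III. Problem Formulation

### A. System Model

In round $t$, the system observes a context $c_t$, outputs a video $v_t\in\mathcal V$, and receives a reward $r_t\in[0,1]$. Given the past, $r_t$ has mean $\mu(v_t,c_t)$. This includes the i.i.d. feedback of [1]. The context sequence is arbitrary but fixed in advance. Random contexts that are independent of the reward noise are covered by conditioning.

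For dimensions $d_V,d_C\ge1$, put
$$\alpha=\frac1{d_V+d_C+2}\le\frac14,\qquad \eta_t=\Big(\frac{\log t}{t}\Big)^{\alpha}.$$
The radius $\eta_t$ is called $\rho_t^c$ in [1].

### B. Context Space Model

The context space $\mathcal C=[0,1]^{d_C}$ carries an arbitrary norm. For $0<\eta\le1$, it can be covered by at most $C_C\eta^{-d_C}$ balls of radius $\eta$.

It follows that $\mathcal C$ has a partition into $M$ *parts* of diameter at most $\eta$ such that
$$M\le C_C(4/\eta)^{d_C},\qquad\text{a ball of radius } b\eta\ (b\ge1)\text{ meets at most }(7b)^{d_C}\text{ parts.}\tag{1}$$
Indeed, take a maximal set of centers that are pairwise more than $\eta/2$ apart, and assign each context to a nearest center. A ball of radius $\eta/4$ contains at most one center, which bounds $M$. The balls of radius $\eta/4$ around the centers are disjoint. Those whose parts meet a given ball of radius $b\eta$ lie in the concentric ball of radius $(b+3/4)\eta$. By volume, there are at most $(4b+3)^{d_C}$ of them.

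### C. Video Cover Tree

The video space has a dissimilarity $l$. Each node $x$ of an infinite binary tree has a cluster $\mathcal P_x$ and a representative $v_x\in\mathcal P_x$. The root's cluster is $\mathcal V$, and the two children of a node partition its cluster. Representatives are arbitrary and fixed, which is the worst-case convention of the analysis in [1].

**Assumption 1 (Cover tree structure).** *There are $\nu_1,\nu_2>0$ and $\rho\in(0,1)$ such that the cluster of a node $x$ at depth $h$ has diameter at most $\sigma_x:=\nu_1\rho^h$ and contains an $l$-ball of radius $\nu_2\rho^h$.*

The packing constant $C_V$ of [1] bounds by $C_V(\epsilon')^{-d_V}$ the number of disjoint balls of radius $\epsilon'<\epsilon$ among the $\epsilon$-optimal videos. We require this only for $\epsilon'\le\nu_2$. Since every video is $\epsilon$-optimal for $\epsilon\ge1$,
$$2^h\le C_V(\nu_2\rho^h)^{-d_V}\qquad(h\ge0).\tag{2}$$

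### D. Regret

Let $v_t^*$ maximize $\mu(\cdot,c_t)$, with value $\mu_t^*$.

**Assumption 2 (Lipschitz contexts and local smoothness).** *For all videos $v$, contexts $c,c'$ and rounds $t$,*
$$|\mu(v,c)-\mu(v,c')|\le L_C\|c-c'\|,\qquad \mu_t^*-\mu(v,c_t)\le l(v_t^*,v).$$

The gap $g_t=\mu_t^*-\mu(v_t,c_t)$ is at most $\min\{1,\nu_1\}$. The regret is $R_n=\mathbb E\sum_{t\le n}g_t$.

For $\delta\in(0,1)$, put $c_1=(\rho/(3\nu_1))^{1/8}$ and $\Lambda=\log(n/(c_1\delta))$. Theorem 1 of [1] asserts that $R_n\le F_n(C_C)$, where
$$F_n(C)=\frac{6\delta}5+6L_Cm+\Big(\frac{6\nu_1}{\rho}+\frac{6L_C}{1-\alpha}\Big)n\eta_n+\frac{96\,C_VC\rho^{d_V-1}\Lambda}{(1-\rho^{1+d_V})(1-\rho)\nu_1\nu_2^{d_V}}\Big(\frac n{\log n}\Big)^{1-\alpha}.$$
The constant $m$ is not defined in the main text of [1]. Any $m\ge0$ will do here.

## IV. Adaptive Cover Tree Algorithm

### A. Algorithm Description

Put $\beta=4/(1-\rho)$, which is $c^2$ in [1], and
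$$t^+=2^{\lfloor\log_2t\rfloor+1},\qquad \lambda_t=\max\{0,\log(t^+/(c_1\delta))\}.$$
ACT maintains a finite tree, initially the root and its two children. Round $t$ has four steps.

*1) Collecting history:* Let $S_t=\{s<t:\|c_s-c_t\|\le\eta_t\}$. For a non-root node $x$, let $T_x(t)$ be the number of rounds in $S_t$ that selected $x$, and let $\hat\mu_x(t)$ be the average reward of those rounds. Call $x$ *saturated* if $T_x(t)\ge\beta\lambda_t/\sigma_x^2$.

*2) Updating:* If $T_x(t)=0$, set $U_x=B_x=\infty$. Otherwise, set
$$w_x(t)=\sqrt{\beta\lambda_t/T_x(t)},\qquad U_x=\hat\mu_x(t)+\sigma_x+w_x(t).$$
In that case $B_x=U_x$ at a leaf, and $B_x=\min\{U_x,\max_{x'}B_{x'}\}$ at an internal node, where $x'$ ranges over the children of $x$.

*3) Searching:* Starting at the root, repeatedly move to the child with the larger $B$-value, breaking ties to the left. Stop at the first non-root node $x_t$ that is unsaturated or a leaf, and output its representative.

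*4) Expansion:* If $x_t$ is a saturated leaf, add its children to the tree.

The last test uses the ball and threshold of round $t$. Whether it counts the new sample will not matter. We use only that *a node selected while saturated is a leaf and is then expanded*.

### B. Regret Analysis

The first lemma says that the selected path is as promising as any branch. The root is omitted from paths and branches.

**Lemma 1.** *Let $\lambda_t>0$, and suppose that $U_x\ge b$ along some infinite branch. Then the first node of that branch has $B_x\ge b$, and $U_x\ge b$ along the selected path.*

*Proof:* The first claim follows by induction upward from the last node of the branch in the current tree. Hence the search first moves to a node with $B_x\ge b$. It leaves a node only if that node is internal and has $T_x(t)>0$, so $B$ never decreases along the path. Finally, $U_x\ge B_x$. ■

Call round $t$ *good* if $\lambda_t\ge1/8$ and
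$$|\hat\mu_x(t)-\mu(v_x,c_t)|\le w_x(t)+L_C\eta_t\quad\text{whenever }T_x(t)>0.$$

**Lemma 2.** *Round $t$ fails to be good with probability at most $\delta/(\nu_1t^6)$.*

*Proof:* We have $3t^2e^{-8\lambda_t}\le3t^2(c_1\delta/t)^8\le\delta/(\nu_1t^6)$. If $\lambda_t<1/8$, the left side exceeds $1$ and there is nothing to prove.

Otherwise, note that $S_t$ is deterministic, and fix $s\in S_t$ and $1\le k\le t-s$. Let $X_{s,k}$ be the sum of $r_j-\mu(v_j,c_j)$ over the first $k$ rounds $j\in S_t$ with $j\ge s$ and $x_j=x_s$, or over all such rounds if there are fewer.

Hoeffding's lemma [12] states that $\mathbb Ee^{a(Y-\mathbb EY)}\le e^{a^2/8}$ for $Y\in[0,1]$ and real $a$. Whether $j$ enters the sum is determined before $r_j$ is drawn, and at most $k$ rounds enter. Applying the lemma conditionally in each round gives $\mathbb Ee^{aX_{s,k}}\le e^{ka^2/8}$. By Markov's inequality,
$$\Pr\big(|X_{s,k}|>\sqrt{\beta\lambda_tk}\big)\le2e^{-2\beta\lambda_t}\le2e^{-8\lambda_t}.$$

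There are at most $t^2/2$ pairs $(s,k)$, so with probability at least $1-t^2e^{-8\lambda_t}$ none of these events occurs. The total noise in the samples of any node $x$ is $X_{s,k}$, where $s$ is its first round in $S_t$ and $k=T_x(t)$. The mean of each sample is within $L_C\eta_t$ of $\mu(v_x,c_t)$. Thus the round is good. ■

In a good round, local smoothness gives $U_x\ge\mu(v_x,c_t)+\sigma_x-L_C\eta_t\ge\mu_t^*-L_C\eta_t$ along the branch containing $v_t^*$. By Lemma 1, every node $x$ on the selected path with $T_x(t)>0$ therefore satisfies
$$\mu_t^*-\mu(v_x,c_t)\le\sigma_x+2w_x(t)+2L_C\eta_t.\tag{3}$$

**Theorem 1 (Regret Bound of ACT).** *In the model of Section III, let Assumptions 1 and 2 hold, and let $n\ge\max\{2,c_1\delta\}$, so that $\Lambda\ge0$. Then*
$$R_n\le\frac{6\delta}5+\Big(\frac{6\nu_1}\rho+\frac{2L_C}{1-\alpha}\Big)n\eta_n+\frac{80\,C_VC\rho^{d_V+1}\Lambda}{(1-\rho)\nu_1\nu_2^{d_V}}\Big(\frac n{\log n}\Big)^{1-\alpha}\tag{4}$$
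*in each of the following cases.*

*(a) $C=4^{(d_C+1)(d_V+1)}C_C$.*

*(b) The means also satisfy $|\mu(v,c)-\mu(v',c)|\le l(v,v')$ for all $v,v',c$, and $\mathcal C$ has a partition into at most $C\eta_n^{-d_C}$ parts of diameter at most $\eta_n$.*

*In both cases $R_n\le F_n(C)$. In particular, by (a),*
$$R_n=\mathcal O\Big(n^{\frac{d_V+d_C+1}{d_V+d_C+2}}(\log n)^{\frac1{d_V+d_C+2}}\Big).$$

*Proof:* The right side of (4) is at most $F_n(C)$ term by term, so it suffices to prove (4). Write $\eta=\eta_n$ and $d=d_C$.

The bound $R_n\le n\nu_1$ settles two trivial cases. If $n\le3$, then $\eta\ge1/3$. If $n\ge4$ and $\Lambda<\log2$, then $c_1\delta>n/2$, which gives $n\nu_1<\delta$. We may therefore assume that $\lambda_t\le\Lambda+\log2\le2\Lambda$ for $t\le n$, and that $\eta_t\ge\eta$ for $2\le t\le n$. We will also use
$$\eta_t\le\eta(n/t)^\alpha,\qquad\sum_{t\le n}(n/t)^a\le\frac n{1-a}\quad(0<a<1).$$

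Define a decreasing *allowance* and the *excess* of round $t$ by
$$\varepsilon_t=\frac{4\nu_1\eta}\rho\Big(\frac nt\Big)^\alpha,\qquad e_t=(g_t-2L_C\eta_t-\varepsilon_t)_+.$$
By Lemma 2, the rounds that are not good contribute at most $\delta\sum_tt^{-6}\le6\delta/5$. Hence
$$R_n\le\frac{6\delta}5+\frac{2L_Cn\eta}{1-\alpha}+\frac43n\varepsilon_n+\mathbb E\sum_{t\le n\text{ good}}e_t.\tag{5}$$

In case (a), use the partition (1) and put $\theta=4^{-(d+1)}$. In case (b), use the given partition and put $\theta=1$. In both cases, the number $M$ of parts satisfies $M\theta^{-d_V}\le C\eta^{-d}$.

For a node $x$ and a part $Q$, the *bin* $(x,Q)$ consists of the good rounds $s\le n$ with $x_s=x$ and $c_s\in Q$. For a nonempty bin, let $t$ denote its last round and $y$ the parent of $x$. Call the bin *coarse* if $\sigma_y>\theta\varepsilon_t/4$, and *fine* otherwise.

*Step 1: A bin has total excess at most $10\beta\lambda_t/\varepsilon_t$.* Let a round $s$ have $k\ge1$ predecessors in the bin. They all belong to $S_s$, because $Q$ has diameter at most $\eta\le\eta_s$. If $x$ is unsaturated in round $s$, then $\sigma_x<w_x(s)$, and (3) gives $e_s\le(3\sqrt{\beta\lambda_t/k}-\varepsilon_t)_+$. These rounds contribute at most
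$$\int_0^\infty\big(3\sqrt{\beta\lambda_t/u}-\varepsilon_t\big)_+\,du=\frac{9\beta\lambda_t}{\varepsilon_t}.$$
At most two rounds remain: the first one, and the one in which $x$ is expanded. Each has excess at most $(1-\varepsilon_t)_+\le1/(4\varepsilon_t)$. Since $\beta\lambda_t\ge1/2$, the claim follows.

*Step 2: Coarse bins are few.* In a coarse bin, the depth $h$ of $y$ satisfies $\rho^h>\theta\eta/\rho$. Apply (2) at the largest such depth. It leaves at most $4\cdot2^h\le4C_V(\nu_2\theta\eta/\rho)^{-d_V}$ choices for $x$. By Step 1, the coarse bins have total excess at most
$$M\cdot4C_V\Big(\frac{\rho}{\nu_2\theta\eta}\Big)^{d_V}\cdot\frac{20\beta\Lambda}{\varepsilon_n},$$
which is at most the last term of (4).

*Step 3: Fine bins have total excess at most $n\varepsilon_n/6$.* If $y$ is the root, then $\nu_1\le\varepsilon_t$ and the bin has no excess. Otherwise, $y$ is saturated in every round of the bin, because the search passed through it.

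In case (b), apply (3) to $y$ and use $\mu(v_y,c_s)-\mu(v_x,c_s)\le\sigma_y$. Every round $s$ of the bin has $g_s-2L_C\eta_s\le4\sigma_y\le\varepsilon_s$, so again there is no excess.

In case (a), at least $\beta\lambda_t/\sigma_y^2\ge16\beta\lambda_t/(\theta\varepsilon_t)^2$ rounds $s\in S_t$ selected $y$. Divide the bin's excess equally among them. By Step 1, each is charged at most $\theta^2\varepsilon_t\le\theta^2\varepsilon_s$.

A fixed round $s$ is charged by $(x,Q)$ only if $x$ is a child of $x_s$ and $Q$ meets the ball of radius $\eta(n/s)^\alpha$ around $c_s$. By (1), there are at most $2\cdot7^d(n/s)^{\alpha d}$ such bins. The total charge is therefore at most
$$2\cdot7^d\theta^2\varepsilon_n\sum_{s\le n}\Big(\frac ns\Big)^{\alpha(d+1)}\le2\cdot7^d\theta^2\,\frac{d_V+d+2}{d_V+1}\,n\varepsilon_n\le2\cdot14^d\theta^2n\varepsilon_n\le\frac{n\varepsilon_n}6.$$

Insert Steps 2 and 3 into (5). Since $(\frac43+\frac16)n\varepsilon_n=6\nu_1n\eta/\rho$, we obtain (4). ■

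*Remark.* The proof also works if only near-optimal nodes are counted. Let $y$, at depth $h$, be the parent in a coarse bin. Then $\eta,\eta_t<\rho^h/\theta$. By (3) and Assumption 2, $v_y$ is within $(3\nu_1+4L_C/\theta)\rho^h$ of optimal throughout $Q$. In place of (2), it thus suffices that each context has at most $C_V(\nu_2\rho^h)^{-d_V}$ such representatives at depth $h$. A geometric sum in Step 2 then replaces $80$ by $40/(1-\rho^{d_V})\le80/(1-\rho^{1+d_V})$, and $R_n\le F_n(C)$ still holds.

## V. Necessity of the Dimension Factor

Step 3 loses a factor because the same samples of a parent can serve many contexts that share no samples with one another. The following example shows that ACT really incurs such a loss.

**Theorem 2.** *Fix $\delta\in(0,1)$ and an integer $d_V\ge6$. For every sufficiently large multiple $d_C$ of $12$, there are a horizon $n$ and an instance of the model of Section III, with the supremum norm, $C_C=1$, $L_C=0$ and deterministic rewards, such that Assumptions 1 and 2 hold and*
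$$R_n>n/5,\qquad F_n\big(2^{d_Cd_V/12}\big)<n/10.$$

*Proof:* Write $k=d_V$ and $d=d_C$. Asymptotic notation refers to $d\to\infty$. Put
$$p=\frac{kd}{12},\quad H=(k+4)p,\quad q=p(k+d+2),\quad n=2^q-1,\quad\rho=2^{-1/k},\quad\nu_1=\nu_2=2^{p-8}.$$
For $2^{q-1}\le t\le n$, we have $\eta_t=(1+o(1))2^{-p}$ uniformly, and $\lambda_t$ equals a constant $\lambda=O(d^2)$. The saturation thresholds in this period are $\tau_h=\beta\lambda/(\nu_1\rho^h)^2$. Since $\nu_1\rho^H=2^{-8-d/3}$, we have $\tau_H=o(2^d)$.

*1) Videos:* Let $\mathcal V=[0,1)^k$, and form the clusters by halving the coordinates cyclically. For $v\ne v'$, put $l(v,v')=\nu_1\rho^h$, where $h$ is the greatest depth at which they share a cluster. Balls are clusters, so Assumption 1 holds and we may take $C_V=2\nu_1^k$.

Choose distinct representatives. Call the $2^{H-1}$ nodes at depth $H$ in the left half of the tree *traps*. Choose a non-representative $v^*$ in the right half. Let $\gamma\in(0,1/2)$ be smaller than its dissimilarity to every representative of depth at most $H$.

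In every context, the representatives of traps have reward $0$, and any other video $v$ has reward $\frac12+(\gamma-l(v^*,v))_+$. The unique maximizer is $v^*$. Assumption 2 holds with $L_C=0$, because the traps are at dissimilarity $\nu_1\ge1$ from $v^*$. All representatives of depth less than $H$ have reward $1/2$.

*2) Contexts:* We may take $C_C=1$, since $\lceil1/(2\eta)\rceil\le1/\eta$ for $0<\eta\le1$. Split $\mathcal C$ into $2^{(p-2)d}$ cubes of side $4\cdot2^{-p}$, and call their centers *hubs*. Each hub $z$ has the $2^d$ *satellites* $z+\frac342^{-p}\{\pm1\}^d$. For $2^{q-1}\le t\le n$, two distinct points among the hubs, the satellites and the origin are within $\eta_t$ exactly when they are a hub and one of its own satellites.

The rounds before $2^{q-1}$ have their context at the origin. The later rounds are grouped into *blocks*, each with a new hub. A block begins with
$$A=\sum_{h=1}^{H-1}2^h\lceil\tau_h\rceil=o(2^{H+d})$$
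rounds at the hub. It continues with $2^{H-1}$ rounds at each satellite in turn. Rounds left over after the last complete block are placed at the origin.

The number of blocks is at most, and asymptotic to, $2^{q-H-d}=2^{pd-2p-d}$. Since $2p\ge d$, there are enough hubs.

Call a block *clean* if no node of depth less than $H$ is expanded during it. Fewer than $2^H$ blocks are not clean, which is a vanishing fraction. Satellite rounds of clean blocks therefore number $(\frac12-o(1))n$. We show that each of them selects a trap. Recall that in a clean block no saturated node of depth less than $H$ is selected.

*3) At the hub:* For $1\le h<H$, put
$$u_h=\tfrac12+\nu_1\rho^h+\sqrt{\beta\lambda/\lceil\tau_h\rceil}.$$
This sequence is strictly decreasing. We claim that the levels are saturated in order.

Suppose that each node at depth $j<h$ has exactly $\lceil\tau_j\rceil$ samples, each node at depth $h$ has at most $\lceil\tau_h\rceil$, and deeper nodes have none. If some node at depth $h$ is unsaturated, then $U>u_h$ along any branch through it. By Lemma 1, the selected path avoids the saturated nodes at depth $h$, which have $U=u_h$. The path cannot stop earlier, so it selects an unsaturated node at depth $h$.

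By induction, after the $A$ hub rounds every node at depth $1\le h<H$ has exactly $\lceil\tau_h\rceil$ samples, and deeper nodes have none.

*4) At a satellite:* Only the hub's samples and the satellite's own are visible. Assume inductively that all earlier rounds at this satellite selected traps. Some trap is still unsampled, and $U\ge u_{H-1}$ along a branch through it. By Lemma 1, the left child of the root has $B\ge u_{H-1}$.

The right child has $B\le u_{H-1}$, because every node of depth $1,\dots,H-1$ has been sampled, and those of depth $H-1$ have $U=u_{H-1}$. The search therefore goes left and reaches a trap. By Lemma 1, that trap has $U\ge u_{H-1}>1/2$. A saturated trap has $U\le2\nu_1\rho^H<1/2$. Hence this trap is unsaturated and is selected.

*5) Comparison:* A trap has gap greater than $1/2$, so $R_n\ge(\frac14-o(1))n$. On the other hand, $\Lambda=O(\log n)$ and $(n/\log n)^{1-\alpha}=n\eta_n/\log n$. Thus
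$$\frac{F_n(2^p)}n=o(1)+\frac{6\nu_1\eta_n}\rho+O\Big(\frac{2^p\eta_n}{\nu_1}\Big)=\frac6{256\rho}+o(1)<\frac1{10}.\qquad■$$

In this example, the selected gap exceeds $1/2$ although $4\nu_1\rho^{H-1}=o(1)$ and there is no noise. This contradicts the intermediate inequality discussed in Section II.

Defining the covering constant through diameters does not repair the published bound. The cube splits into at most $(2/\eta)^{d_C}$ parts of diameter $\eta$, and Theorem 2 excludes $C=2^{d_C}$ when $d_V\ge12$. Hence the extra hypothesis in Theorem 1(b) cannot be dropped.

## VI. Conclusions

For fixed contexts in a normed cube, the regret bound of ACT follows from bounding the excess of one bin and charging fine bins to the samples of their parents. Under local smoothness, this gives the published rate, and the published formula with the covering constant enlarged by $4^{(d_C+1)(d_V+1)}$. A factor exponential in $d_Cd_V$ is necessary in general. For means that are Lipschitz in the video, with coverings measured by diameter, the published constants hold unchanged.

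## References

[1] Y. Feng, P. Zhou, J. Xu, S. Ji, and D. Wu, "Video big data retrieval over media cloud: A context-aware online learning approach," *IEEE Trans. Multimedia*, 2019.

[2] P.-A. Coquelin and R. Munos, "Bandit algorithms for tree search," in *Proc. UAI*, 2007. arXiv:cs/0703062.

[3] S. Bubeck, R. Munos, G. Stoltz, and C. Szepesvári, "X-armed bandits," *J. Mach. Learn. Res.*, vol. 12, pp. 1655–1695, 2011.

[4] M. G. Azar, A. Lazaric, and E. Brunskill, "Online stochastic optimization under correlated bandit feedback," in *Proc. ICML*, pp. 1557–1565, 2014. arXiv:1402.0562.

[5] M. Jerge and S. Jana, "Canopy: Exploiting piecewise smooth tree priors for multi-fidelity bandits," arXiv:2609.30017, 2026.

[6] A. Slivkins, "Contextual bandits with similarity information," *J. Mach. Learn. Res.*, vol. 15, 2014. arXiv:0907.3986.

[7] M. Y. Guan and H. Jiang, "Nonparametric stochastic contextual bandits," in *Proc. AAAI*, 2018. arXiv:1801.01750.

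[8] H. W. J. Reeve, J. Mellor, and G. Brown, "The k-nearest neighbour UCB algorithm for multi-armed bandits with covariates," arXiv:1803.00316, 2018.

[9] R. Kleinberg, A. Slivkins, and E. Upfal, "Bandits and experts in metric spaces," arXiv:1312.1277, 2013.

[10] P. Rigollet and A. Zeevi, "Nonparametric bandits with covariates," in *Proc. COLT*, 2010. arXiv:1003.1630.

[11] C. J. Stone, "Consistent nonparametric regression," *Ann. Statist.*, vol. 5, no. 4, pp. 595–620, 1977.

[12] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, no. 301, pp. 13–30, 1963.
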